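\documentclass[12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\Ton}{T_{\text{on}}}
\newcommand{\Toff}{T_{\text{off}}}
\newcommand{\Tmin}{T_{\text{on}}^{\text{min}}}
\newcommand{\Toffmin}{T_{\text{off}}^{\text{min}}}
\newcommand{\ton}{t_{\text{on}}}
\newcommand{\toff}{t_{\text{off}}}
\newcommand{\dton}{\tilde{t}_{\text{on}}}
\newcommand{\Imax}{I_{\text{max}}}

\begin{document}
\title{A Note on an Elementary Stability Proof for \\ Current-Mode Control with a First-Order Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\onecolumn
\maketitle

\begin{abstract}
A first-order low-pass filter can protect a current control loop from sensor interference. Cui and Avestruz gave a large-signal stability criterion for the filtered loop, which they obtained from a feedback decomposition and the small gain theorem. This note proves the criterion, for the same model and with the same constants, from one slope estimate and the mean value theorem. The proof shows that, under the criterion and a constant command, the peak current error contracts in every switching cycle.
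\end{abstract}

\section{Introduction}
Filtering the current sensor output weakens the interference, but it also bends the ramp that the comparator sees. Cui and Avestruz \cite[Theorem~2]{note} found a condition on the filter time constant under which constant off-time control is globally asymptotically stable. Their proof, the only earlier one known to us, rewrites the loop as an interconnection of two dynamical blocks and a nonlinearity, bounds the three $L_2$ gains, and invokes the small gain theorem.

We replace this with two observations. First, the criterion forces the steady-state filter output to rise at more than half the slope of the inductor current once the minimum on time has passed. Second, such a slope makes each cycle multiply the current error by a number in a fixed compact subinterval of $(-1,1)$. No result from control theory is needed, and neither is the continuity theorem of \cite{note}. Section~\ref{sec:system} gives the whole proof. Section~\ref{sec:valley} applies it to valley control, and Appendix~\ref{sec:limit} records an extension that the proof does not depend on.

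Following a current perturbation through one cycle by a ratio of slopes is the classical argument behind slope compensation \cite{hsu,erickson}, and Fang \cite{fang} gives slope-based local conditions for constant on-time control. The half-slope threshold was derived from the circle criterion for loops without a filter in \cite{partone,overdrive}. From \cite{note} we borrow the split into forced and natural responses, the bounds on the forced response, and the use of the equilibrium to estimate the natural response. All three are rederived below.

\section{System Description} \label{sec:system}
Consider constant off-time peak control. The inductor current rises with slope $m_1>0$ for a time $\ton[n]\ge\Tmin>0$, reaches the peak $i_p[n]$, and then falls at rate $m_2>0$ for a fixed time $\Toff>0$. The filter has time constant $\tau>0$. It receives no input during the off interval, so its state shrinks by the factor $a=e^{-\Toff/\tau}$. With $t$ measured from turn-on, the filter output $y_n$ in cycle $n\ge1$ and the command $i_c$ satisfy
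\begin{align}
 \tau y_n'(t)+y_n(t) &= i_p[n-1]-m_2\Toff+m_1t+w(t), \label{eqn:filter}\\
 y_n(0) &= a\,i_c[n-1], \qquad y_n(\ton[n]) = i_c[n], \label{eqn:trip}\\
 i_p[n] &= i_p[n-1]-m_2\Toff+m_1\ton[n]. \label{eqn:current}
\end{align}
This is the model \cite[(1)--(2)]{note}, with the convolution written as a differential equation. We let (\ref{eqn:filter}) define $y_n(t)$ for all $t\ge0$. As in \cite{note}, the interference is the same real waveform in every cycle, with
\begin{align} \label{eqn:interference}
 w(t)=\frac{1}{2\pi}\int_{|\omega|\ge\omega_l}W(\omega)e^{j\omega t}\,d\omega, \qquad
 A_{ub}\triangleq\frac{1}{2\pi}\int_{|\omega|\ge\omega_l}|W(\omega)|\,d\omega<\infty.
\end{align}

Stability refers to the operating point of a constant command $i_c[n]=I_c$. Its on time is $\Ton=m_2\Toff/m_1\ge\Tmin$. We write $I_p$ for its peak current, $I_v=I_p-m_1\Ton$ for its valley current, and $y$ for its filter output. Thus $y$ solves (\ref{eqn:filter}) with $i_p[n-1]=I_p$, and $y(0)=aI_c$, $y(\Ton)=I_c$. The errors $\tilde i_p[n]=i_p[n]-I_p$ and $\dton[n]=\ton[n]-\Ton$ need not be small.

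\begin{theorem}[Criterion of Cui and Avestruz] \label{theorem:peak}
Let the loop (\ref{eqn:filter})--(\ref{eqn:interference}) have a constant command, and let the inductor current at the operating point lie in $[0,\Imax]$. Suppose that
\begin{align} \label{eqn:criterion}
 k_4\frac{\hat I_{\text{max}}}{\hat\tau}+k_1\frac{\hat A_{ub}}{\hat\tau}
 +k_2\frac{\hat A_{ub}}{\hat\tau\sqrt{1+(2\pi\hat\omega_l\hat\tau)^2}}<\frac12,
\end{align}
where
\begin{align}
 k_1&=\frac{1}{1-d},\quad k_2=\frac{1+d^2}{(1-d)^2},\quad k_4=\frac{d}{(1-d)^2},\quad d=e^{-\Tmin/\tau},\nonumber\\
 \hat\tau&=\frac{\tau}{\Ton},\quad \hat A_{ub}=\frac{A_{ub}}{m_1\Ton},\quad
 \hat I_{\text{max}}=\frac{\Imax}{m_1\Ton},\quad \hat\omega_l=\frac{\omega_l\Ton}{2\pi}. \label{eqn:constants}
\end{align}
Then there is a $\rho\in(0,1)$ such that $|\tilde i_p[n]|\le\rho\,|\tilde i_p[n-1]|$ in every cycle of every trajectory. In particular, the operating point is globally asymptotically stable.
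\end{theorem}

\begin{proof}
Put $B=A_{ub}/\sqrt{1+\omega_l^2\tau^2}$. Multiplied by $m_1\tau$, condition (\ref{eqn:criterion}) reads $k_4\Imax+k_1A_{ub}+k_2B<m_1\tau/2$. Since $k_1\ge1$, $k_2\ge 2d/(1-d)$, $k_4\ge d/(1-d)$ and $\Imax\ge m_1\Ton$, it implies
\begin{align} \label{eqn:weak}
 A_{ub}+dM<\frac{m_1\tau}{2}, \qquad\text{where}\quad M\triangleq\frac{m_1\Ton+2B}{1-d}.
\end{align}

\subsection{Slope of the Steady-State Filter Output}
The function
\begin{align} \label{eqn:g}
 g(t)=\frac{1}{2\pi}\int_{|\omega|\ge\omega_l}\frac{W(\omega)}{1+j\omega\tau}\,e^{j\omega t}\,d\omega
\end{align}
satisfies $|g|\le B$. Because $|\omega\tau|\le|1+j\omega\tau|$, we may differentiate under the integral, which gives $\tau g'+g=w$ and $\tau|g'|\le A_{ub}$. Hence, for some constant $C$,
\begin{align} \label{eqn:y}
 y(t)=I_v+m_1(t-\tau)+g(t)+Ce^{-t/\tau}.
\end{align}
We claim that $C\le M$. If $I_c\ge0$, the filter output ends the on interval no lower than it began, so
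\begin{align}
 0\le y(\Ton)-y(0)\le m_1\Ton+2B-C\bigl(1-e^{-\Ton/\tau}\bigr),
\end{align}
and the claim follows from $e^{-\Ton/\tau}\le d$. (If $I_c<0$, then $y(0)<0\le I_v$, so (\ref{eqn:y}) gives $C\le m_1\tau+B$. This is at most $M$ because $1-d\le\Ton/\tau$.) Differentiating (\ref{eqn:y}) and using (\ref{eqn:weak}), we obtain for all $t\ge\Tmin$
\begin{align} \label{eqn:slope}
 \frac{m_1}{2}<\sigma\le y'(t)\le S, \qquad\text{where}\quad
 \sigma\triangleq m_1-\frac{A_{ub}+dM}{\tau},\quad S\triangleq m_1+\frac{A_{ub}+|C|}{\tau}.
\end{align}

\subsection{Contraction over One Cycle} \label{sec:contraction}
The outputs $y_n$ and $y$ start from the same value, and their inputs differ by the constant $\tilde i_p[n-1]$. Therefore
\begin{align} \label{eqn:superposition}
 y_n(t)=y(t)+\bigl(1-e^{-t/\tau}\bigr)\,\tilde i_p[n-1].
\end{align}
By (\ref{eqn:slope}) and the mean value theorem, $y(\ton[n])=I_c+s_n\dton[n]$ for some $s_n\in[\sigma,S]$. The switching condition $y_n(\ton[n])=I_c$ thus becomes
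\begin{align}
 s_n\dton[n]=-\bigl(1-e^{-\ton[n]/\tau}\bigr)\,\tilde i_p[n-1].
\end{align}
Equation (\ref{eqn:current}) says that $\tilde i_p[n]=\tilde i_p[n-1]+m_1\dton[n]$, so
\begin{align} \label{eqn:multiplier}
 \tilde i_p[n]=\left[1-\frac{m_1}{s_n}\bigl(1-e^{-\ton[n]/\tau}\bigr)\right]\tilde i_p[n-1].
\end{align}
The bracket is at least $1-m_1/\sigma>-1$ and at most $1-m_1(1-d)/S<1$. We may therefore take
\begin{align}
 \rho=\max\left\{\frac{m_1}{\sigma}-1,\;1-\frac{m_1(1-d)}{S}\right\}.
\end{align}
Then $|\tilde i_p[n]|\le\rho^n|\tilde i_p[0]|$ and $m_1|\dton[n]|\le2\rho^{n-1}|\tilde i_p[0]|$, which gives both Lyapunov stability and global convergence.
\end{proof}

The bracket in (\ref{eqn:multiplier}) has the form of the small-signal pole in \cite[(27)]{parttwo}. Taking a secant of $y$ in place of its tangent is what makes the formula exact for large signals. Note also that (\ref{eqn:criterion}) was used only through the weaker condition (\ref{eqn:weak}), which contains the ripple $m_1\Ton$ instead of $\Imax$.

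The same computation handles a varying command $i_c[n]=I_c+\tilde i_c[n]$. The right side of (\ref{eqn:superposition}) gains the term $ae^{-t/\tau}\tilde i_c[n-1]$, so that of (\ref{eqn:multiplier}) gains $(m_1/s_n)\bigl(\tilde i_c[n]-ae^{-\ton[n]/\tau}\tilde i_c[n-1]\bigr)$. Hence
\begin{align}
 |\tilde i_p[n]|\le\rho\,|\tilde i_p[n-1]|+2|\tilde i_c[n]|+2|\tilde i_c[n-1]|,
\end{align}
and the gain from $\tilde i_c$ to $\tilde i_p$ is at most $4/(1-\rho)$ in both $\ell_2$ and $\ell_\infty$.

\section{Constant On-Time Valley Control} \label{sec:valley}
The valley criterion \cite[Theorem~4]{note} requires only a new bound on $C$. Now $\Ton$ is fixed, the off time $\toff[n]\ge\Toffmin>0$ varies, and $t$ is measured from turn-off. In this section $a=e^{-\Ton/\tau}$, $d=e^{-\Toffmin/\tau}$ and $b=ad$. For a constant command, the model is
\begin{align}
 \tau y_n'(t)+y_n(t)&=i_v[n-1]+m_1\Ton-m_2t+w(t),\nonumber\\
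 y_n(0)&=aI_c,\qquad y_n(\toff[n])=I_c,\nonumber\\
 i_v[n]&=i_v[n-1]+m_1\Ton-m_2\toff[n]. \label{eqn:valley}
\end{align}
The operating point has off time $\Toff=m_1\Ton/m_2\ge\Toffmin$. We state the criterion without normalization, that is, multiplied by $m_2\tau$.

\begin{theorem} \label{theorem:valley}
Let the loop (\ref{eqn:valley}) have interference (\ref{eqn:interference}), and let the inductor current at the operating point lie in $[0,\Imax]$. Suppose that
\begin{align} \label{eqn:valleycriterion}
 k_5\Imax+k_1A_{ub}+k_2\frac{A_{ub}}{\sqrt{1+\omega_l^2\tau^2}}<\frac{m_2\tau}{2},\qquad k_5=\frac{2d-b}{(1-d)^2},
\end{align}
where $k_1$ and $k_2$ are given by (\ref{eqn:constants}) with the present $d$. Then the valley current error contracts by a fixed factor in every cycle, and the operating point is globally asymptotically stable.
\end{theorem}

\begin{proof}
Negating the currents, the command, $y_n$ and $w$ turns (\ref{eqn:valley}) into (\ref{eqn:filter})--(\ref{eqn:current}), with the two slopes and the two intervals interchanged. Section~\ref{sec:contraction} uses only these equations and the slope bounds. It therefore suffices to show that, for $t\ge\Toffmin$, the steady-state slope $-y'$ is bounded and has infimum greater than $m_2/2$. With $g$ and $B$ as before,
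\begin{align}
 -y(t)=-I_p+m_2(t-\tau)-g(t)+Ce^{-t/\tau}.
\end{align}
If $I_c\le\Imax$, the relation $y(\Toff)-y(0)=(1-a)I_c$ gives
\begin{align}
 C\le\frac{(1-a)\Imax+m_2\Toff+2B}{1-d}\triangleq M.
\end{align}
If $I_c>\Imax$, then $C=I_p-aI_c+m_2\tau+g(0)\le M$ as well, because $1-d\le\Toff/\tau$. Since $m_2\Toff\le\Imax$ and $k_5\ge(2-a)d/(1-d)$, condition (\ref{eqn:valleycriterion}) implies $A_{ub}+dM<m_2\tau/2$. Hence, for $t\ge\Toffmin$,
\begin{equation*}
 \frac{m_2}{2}<m_2-\frac{A_{ub}+dM}{\tau}\le-y'(t)\le m_2+\frac{A_{ub}+|C|}{\tau}. \qedhere
\end{equation*}
\end{proof}

\section{Conclusion}
Both large-signal stability criteria of \cite{note} follow from two facts: (1) under the criterion, the steady-state filter output moves at more than half the inductor current slope after the minimum interval; (2) by the mean value theorem, this makes the current error contract in each cycle. The argument also supplies an explicit geometric rate of convergence.

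\appendices
\section{Cycles Limited by the Minimum On Time} \label{sec:limit}
In the model of \cite{note}, every on interval ends with the filter output equal to the command. In a circuit, the output may already exceed the command at $\Tmin$, and the filter carries the excess into the next cycle. The slope bounds (\ref{eqn:slope}) cover this case too. We return to the notation of Section~\ref{sec:system}.

\begin{theorem}
Assume the hypotheses of Theorem~\ref{theorem:peak} and $\Ton>\Tmin$. Keep (\ref{eqn:filter}) and (\ref{eqn:current}), and replace (\ref{eqn:trip}) by the following rule: $\ton[n]$ is the first $t\ge\Tmin$ with $y_n(t)\ge I_c$, and $y_{n+1}(0)=a\,y_n(\ton[n])$, with $y_1(0)$ arbitrary. Then the operating point is globally asymptotically stable.
\end{theorem}

\begin{proof}
The time $\ton[n]$ exists because $y_n(t)\to\infty$. Put $x_n=\tilde i_p[n]$ and $f_n=y_{n+1}(0)-aI_c$, and measure the error by the norm $V_n=\max\{|x_n|,|x_n-2f_n|\}$. In cycle $n$, let $q=e^{-\ton[n]/\tau}\le d$ and $v=(1-q)x_{n-1}+qf_{n-1}$, so that $|v|\le V_{n-1}$. Superposition and the mean value theorem give
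\begin{align}
 y_n(\ton[n])-I_c=s_n\dton[n]+v,\qquad s_n\in[\sigma,S].
\end{align}
If this is zero, set $\theta=1$. Otherwise it is positive and $\ton[n]=\Tmin$, and we set $\theta=s_n(\Ton-\Tmin)/v\in(0,1)$. In both cases $s_n\dton[n]=-\theta v$, so
\begin{align}
 x_n=x_{n-1}-\theta\frac{m_1}{s_n}v,\qquad f_n=a(1-\theta)v.
\end{align}
Thus each of $x_n$ and $x_n-2f_n$ has the form
\begin{align}
 x_{n-1}-\kappa v=\left(1-\kappa+\frac{\kappa q}{2}\right)x_{n-1}+\frac{\kappa q}{2}\,(x_{n-1}-2f_{n-1}),
\end{align}
with $\theta m_1/s_n\le\kappa\le\bar\kappa\triangleq\max\{m_1/\sigma,2a\}<2$. The absolute values of the two coefficients sum to $\max\{1-\kappa(1-q),\,\kappa-1\}<1$. Hence $V_n$ is nonincreasing, which proves Lyapunov stability. If $V_0>0$, then $|v|\le V_0$ gives
\begin{align}
 \kappa\ge\underline{\kappa}\triangleq m_1\min\left\{\frac1S,\;\frac{\Ton-\Tmin}{V_0}\right\}>0
\end{align}
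in every cycle. Therefore $V_n\le\max\{1-\underline{\kappa}(1-d),\,\bar\kappa-1\}\,V_{n-1}$, and $V_n\to0$.
\end{proof}

\end{document}
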